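# Convergence of the iterates in dynamic optimization with input-dependent hydraulic delays, for analytic data or corank at most one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Clerget, Grimaldi, Chèbre and Petit for optimal control with an input-dependent hydraulic delay. On a bounded level set, and for a large proximal weight, it is known to drive the gradient of the cost to zero. In the same regime, we prove that the whole sequence of controls converges strongly in two situations. The first is that of an analytic model with a piecewise analytic input history. The rate is then at least polynomial and no second-order condition is needed, although the cost itself may fail to be of class $C^4$. The second is that of a $C^2$ model for which the Hessian of the cost has a kernel of dimension at most one at some cluster point. The rate is linear if this kernel is trivial. In a counterexample satisfying all the original assumptions, the kernel has dimension two, the history is smooth and is analytic except at one instant, and the iterates do not converge.

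*Keywords:* Optimal control, input-dependent delays, Łojasiewicz inequality, convergence rates.

## 1. INTRODUCTION

When a fluid travels through a pipe at a manipulated flow rate, its transport delay depends on the control. Stationarity conditions for such systems were obtained in Clerget et al. (2016). Related conditions for state-dependent delays can be found in Jiang et al. (2026). On the numerical side, Clerget et al. (2018) introduced an algorithm which freezes the delay law at each iteration and corrects the cost by a sensitivity term and a proximal term. Their Theorem 6 states that the cost decreases and that the gradients and the steps tend to zero. A detailed convergence proof appeared in Clerget and Petit (2021), see also Clerget and Petit (2019).

These properties do not imply that the controls converge. To our knowledge, neither convergence of the iterates nor a rate for them has been established. For constant state delays, the recent analysis of a related method by Katz et al. (2026) gives asymptotic stationarity and, in special cases, convergence of a subsequence.

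The usual route to convergence of a descent method is the gradient inequality of Łojasiewicz (1963) and Simon (1983), see Absil et al. (2005) and Attouch and Bolte (2009). Scagliotti (2021) follows it for delay-free optimal control. It relies on an analytic cost, and a hydraulic delay destroys this property because the input is composed with a function of itself. The cost can fail to be $C^4$ even for a scalar linear plant.

Our main contribution is to show that, for analytic data, the gradient inequality nevertheless holds. We use two classical devices: the transported volume as a clock (*e.g.* Zenger and Niemi (2009)) and the stacking of delay intervals (Guinn (1976)). They are not sufficient by themselves, since the change of clock loses derivatives, the horizon becomes variable, and some of the stacked intervals collapse. We overcome these obstacles by a smoothing step, a multiplier for the horizon, and a parametrization by the square roots of the interval lengths. For models that are only $C^2$, we show that the cost has a Hessian and adapt the one-dimensional kernel principle of Hale and Raugel (1992).

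We first state the problem. We then recall the algorithm and prove the convergence theorem. Finally, three examples show the limits of the result.

## 2. NOTATIONS AND PROBLEM STATEMENT

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and $\|\cdot\|_\infty$ for the uniform norm. A function is analytic on a closed interval if it extends to a real analytic function on a neighbourhood of it. The letter $C$ denotes constants which may change from line to line.

Fix $T>0$, $x_0\in\mathbb R^m$, a symmetric positive definite $p\times p$ matrix $P$, and functions $L(t,x,u)$, $f(t,x,u,u_r)$ and $\phi(u)>0$. The history $u_0\in H^1([r_0,0],\mathbb R^p)$ satisfies $\int_{r_0}^0\phi(u_0)=1$.

For $v\in L^2([0,T],\mathbb R^p)$, let $u=u_v$ equal $u_0$ on $[r_0,0]$ and $u_0(0)+\int_0^tv$ on $[0,T]$. At negative times, $v$ stands for $\dot u_0$. The transported volume and the delayed time are

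$$V_v(t)=\int_0^t\phi(u(\tau))\,d\tau,\qquad r_v(t)=V_v^{-1}(V_v(t)-1).\tag{1}$$

The initial content of the pipe is the function $\hat u(s)=u_0(V_v^{-1}(s-1))$, $s\in[0,1]$. It does not depend on $v$.

For continuous $u$ and $d$, let $x$ solve $\dot x=f(t,x,u,d)$, $x(0)=x_0$, and set $I(u,d)=\int_0^TL(t,x,u)\,dt$.

**Problem statement:** We consider

$$\mathcal P:\quad\min_v\ J(v)\triangleq I(u_v,u_v\circ r_v)+\tfrac12\langle Pv,v\rangle .$$

## 3. CONVERGENCE OF THE ALGORITHM

To a pair $(u,d)$ we associate

$$\dot\lambda=-L_x^T-f_x^T\lambda,\quad\lambda(T)=0,\qquad a=L_u^T+f_u^T\lambda,\qquad b=f_{u_r}^T\lambda.\tag{2}$$

Given $v$, take $u=u_v$, $r=r_v$ and $d=u\circ r$. Let $\beta=(b/\phi(u))\circ r^{-1}$ on $[r_0,r(T)]$ and $\beta=0$ on $(r(T),T]$. Define

$$\mathcal S_v(t)=\nabla\phi(u(t))\int_{r(t)}^t\beta^Tv\,d\tau,\tag{3}$$

$$\nu_v(t)=\int_t^T\big(a+\phi(u)\beta+\mathcal S_v\big)\,d\tau,\qquad g_v=Pv+\nu_v.\tag{4}$$

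Up to a change of integration variable, these are the sensitivity, adjoint state and gradient of Clerget et al. (2018). We call $v$ stationary if $g_v=0$. Their algorithm obtains $v_{n+1}$ from the problem

$$\mathcal P_{n+1}:\ \min_w\ I(u_w,u_w\circ r_{v_n})+\tfrac12\langle Pw,w\rangle+\langle\mathcal S_{v_n},u_w-u_{v_n}\rangle+\tfrac\alpha2\|w-v_n\|^2 .$$

*Assumption 1.* The functions $L$, $f$, $\phi$ are $C^1$ with locally Lipschitz derivatives. For some $K$, $|\nabla_{x,u,u_r}f|\le K$ and $|\nabla_{x,u}L|\le K(1+|x|+|u|)$.

*Assumption 2.* A level $\bar J$ is fixed such that $\mathcal X=\{v:J(v)\le\bar J\}$ is nonempty and bounded in $L^2$.

*Remark 3.* With $\bar J=J(v_1)$, both assumptions follow from the hypotheses of Theorem 6 in Clerget et al. (2018). All level sets are bounded when $L$ is bounded below.

*Definition 4.* A sequence $(v_n)_{n\ge1}$ is $\alpha$-admissible if each $v_{n+1}$ is a stationary point, for instance a local solution, of $\mathcal P_{n+1}$.

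*Definition 5.* A stationary point $v$ is of *analytic type* if the following two conditions hold.

(a) Near the compact sets traced for $t\in[0,T]$ by $(t,x,u)$, $(t,x,u,u\circ r)$ and $u$, the functions $L$, $f$ and $\phi$ coincide with real analytic functions defined on open neighbourhoods of these sets.

(b) For each $\theta\in[0,1]$ with $V_v(T)-\theta\in\mathbb Z$, there is $\delta>0$ such that $\hat u$ is analytic on each of $[\theta-\delta,\theta]\cap[0,1]$ and $[\theta,\theta+\delta]\cap[0,1]$.

Condition (b) concerns a single point of the history, or its two ends. If $L,f,\phi$ are analytic and $u_0$ is piecewise analytic, every stationary point is of analytic type.

When $L,f,\phi$ are $C^2$, we will see that $H_vh=\lim_{\varepsilon\to0}(g_{v+\varepsilon h}-g_v)/\varepsilon$ defines a bounded linear operator, the Hessian. Our main result is the following.

*Theorem 6.* Under Assumptions 1 and 2, there is $\alpha_0\ge1$ such that, for all $\alpha\ge\alpha_0$ and $v_1\in\mathcal X$, exactly one $\alpha$-admissible sequence starts at $v_1$. It has the following properties.

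**(i)** The cost $J(v_n)$ is nonincreasing, $\|g_{v_n}\|\to0$ and $\|v_{n+1}-v_n\|\to0$. The sequence is relatively compact in $L^2$. Its cluster points are stationary and form a compact connected set $\Omega$.

**(ii)** If some $v_*\in\Omega$ is of analytic type, then $\sum_n\|v_{n+1}-v_n\|<\infty$ and, for some $\kappa>0$,

$$\|v_n-v_*\|=O(n^{-\kappa}),\qquad J(v_n)-J(v_*)=O(n^{-1-2\kappa}).$$

**(iii)** If all stationary points in $\mathcal X$ are of analytic type, then $J$ takes finitely many values on them. Moreover, there are $C$ and $\eta\in(0,1)$, independent of $v_1$ and $\alpha$, such that for all $\varepsilon>0$

$$\sum_n\|v_{n+1}-v_n\|\le C,\qquad\#\{n:\|g_{v_n}\|\ge\varepsilon\}\le C\alpha\,\varepsilon^{-\eta}.$$

**(iv)** If $L,f,\phi$ are $C^2$ and $\dim\ker H_{v_*}\le1$ for some $v_*\in\Omega$, then $\|v_n-v_*\|\to0$. If the kernel is trivial, $\|v_n-v_*\|=O(q^n)$ for some $q\in(0,1)$.

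If $v_1\in L^\infty$, the statements on $v_n-v_*$ in (ii) and (iv) also hold in the uniform norm.

For comparison, the summability of $\|g_{v_n}\|^2$ used in the earlier analysis bounds the count in (iii) by $C\alpha\varepsilon^{-2}$.

**Proof.** Steps 1 and 2 follow the plan of Clerget et al. (2018), with the stronger estimates needed here. Step 3 is the central argument.

***Step 1. Regularity of the gradient.*** We show that $g=\nabla J$ and that, on every ball of $L^2$,

$$\|\nu_v\|_{W^{1,\infty}}\le C,\qquad\|\nu_v-\nu_{\tilde v}\|_{H^1}\le C\|v-\tilde v\|.\tag{5}$$

Call a map $\Phi$ *strictly differentiable* if, for all $v$ and $h$, the quotient $(\Phi(w+\varepsilon h)-\Phi(w))/\varepsilon$ has a limit as $(w,\varepsilon)\to(v,0)$. We also show that $g$ has this property when the data are $C^2$.

Consider first uniformly bounded pairs $(u,d)$, with the $L^2$ distance. By Gronwall's lemma, $x$ and $\lambda$ are bounded in $W^{1,\infty}$ and are Lipschitz functions of $(u,d)$ with values in $C^0$. Hence $a$ and $b$ are uniformly bounded, and Lipschitz with values in $L^2$. The usual adjoint computation gives

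$$I(u+\delta u,d+\delta d)=I(u,d)+\langle a,\delta u\rangle+\langle b,\delta d\rangle+O(\|\delta u\|^2+\|\delta d\|^2).\tag{6}$$

Now let $v$ range over a ball, so that $1/C\le\phi(u)\le C$. We have $\dot r=\phi(u)/\phi(u\circ r)$. Extend $r$ with slope one beyond $T$, and let $\rho$ be its inverse, restricted to $[r_0,T]$. Both maps have slopes in $[1/C,C]$. For two controls $v,\tilde v$,

$$\int_{r(t)}^{\tilde r(t)}\phi(\tilde u)=\int_{r(t)}^t\big(\phi(\tilde u)-\phi(u)\big),\qquad\int_{\rho(s)}^{\tilde\rho(s)}\dot{\tilde r}=(r-\tilde r)(\rho(s)).$$

Thus $r$ and $\rho$ are Lipschitz functions of $v$ in the uniform norm. The same identities show that their difference quotients converge boundedly and pointwise as $(w,\varepsilon)\to(v,0)$, except possibly at $s=r_v(T)$ for $\rho$. The limit for $r$ is

$$\delta r(t)=\frac1{\phi(u(r(t)))}\int_{r(t)}^t\nabla\phi(u)^T\delta u,\tag{7}$$

where $\delta u(t)=\int_0^th$ for $t\ge0$ and $\delta u=0$ before.

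Let $\psi$ denote $r$ or $\rho$. For any Lipschitz time change of slope at least $1/C$, composition is bounded on $L^2$. By density of continuous functions, it is jointly continuous in the function (in $L^2$) and in such a time change (in the uniform norm). For $y,\tilde y\in H^1$,

$$\tilde y\circ\tilde\psi-y\circ\psi=(\tilde y-y)\circ\tilde\psi+(\tilde\psi-\psi)\int_0^1\dot y\circ\big(\psi+s(\tilde\psi-\psi)\big)\,ds .$$

This identity yields two rules, the second by dominated convergence.

- (R1) If $v\mapsto y_v$ is bounded in $H^1$ and Lipschitz into $L^2$, then $y_v\circ\psi_v$ is Lipschitz into $L^2$.
- (R2) If $v\mapsto y_v$ is continuous into $H^1$ and strictly differentiable into $L^2$, then $y_v\circ\psi_v$ is strictly differentiable into $L^2$, with derivative $\delta y\circ\psi+(\dot y\circ\psi)\delta\psi$.

Both rules apply to $d=u\circ r$, and $\delta d=\delta u\circ r+(v\circ r)\delta r$. Insert this and (7) in (6). Fubini's theorem and the substitution $s=r(t)$ give

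$$\langle b,\delta d\rangle=\langle\phi(u)\beta+\mathcal S_v,\delta u\rangle .$$

The derivative of $J$ in the direction $h$ is therefore $\langle g_v,h\rangle$.

Let $B=b/\phi(u)$, extended by zero beyond $T$. Since $d$ is bounded in $H^1$ and $\lambda(T)=0$, this extension is bounded in $H^1$. By (R1), $\beta=B\circ\rho$ is Lipschitz into $L^2$. It is also uniformly bounded. Hence $W(t)=\int_{r_0}^t\beta^Tv$ is bounded in $H^1$ and Lipschitz into $C^0$. Since

$$-\dot\nu_v=a+\phi(u)\beta+\nabla\phi(u)\,(W-W\circ r),\tag{8}$$

another use of (R1) proves (5). In particular, $J$ is $C^1$ and its gradient is Lipschitz on balls.

Suppose that the data are $C^2$. The difference quotients of $x$ and $\lambda$ solve linear equations whose coefficients converge uniformly and whose forcing terms converge in $L^2$. Thus $x,\lambda$ are strictly differentiable into $C^0$, and $a,B$ into $L^2$. As $\dot d=(v\circ r)\dot r$ is continuous in $v$ with values in $L^2$, the map $B$ is continuous into $H^1$. Rule (R2) then applies to $\beta$. It follows that $W$ is strictly differentiable into $C^0$ and continuous into $H^1$, so (R2) applies to $W\circ r$. By (8), $g$ is strictly differentiable. Strictness makes $H_vh$ additive in $h$, and (5) makes $H_v$ bounded.

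***Step 2. Proof of (i).*** Choose $R$ such that $\|v\|\le R-1$ on $\mathcal X$, and suppose $v=v_n\in\mathcal X$. The gradient of the cost of $\mathcal P_{n+1}$ is $Pw+N(w,v)+\alpha(w-v)$, where

$$N(w,v)(t)=\int_t^T\Big(a+\mathbb 1_{\{\tau\le r_v(T)\}}\,\dot\rho_v\;b\circ\rho_v+\mathcal S_v\Big)d\tau$$

and $a,b$ are evaluated at $(u_w,u_w\circ r_v)$. We have $N(v,v)=\nu_v$. Uniformly in $v\in\mathcal X$, Assumption 1 and Gronwall's lemma give, for all $w$,

$$\|N(w,v)\|_\infty\le C(1+\|w\|),\qquad|I(u_w,u_w\circ r_v)|\le C(1+\|w\|^2).$$

Also, $N(\cdot,v)$ is Lipschitz from the ball of radius $R$ into $C^0$, uniformly in $v$. Let $\Lambda$ be a common Lipschitz constant of $g$ and of $w\mapsto Pw+N(w,v)$ on this ball, in the $L^2$ norm.

For large $\alpha$ the auxiliary cost is coercive. It is weakly lower semicontinuous because $w\mapsto u_w$ is compact into $C^0$, so it has a minimizer. Any stationary point $w$ satisfies $\alpha\|w-v\|\le C(1+\|w-v\|)$. We choose $\alpha_0\ge\max(1,10\Lambda)$ large enough to ensure coercivity and $\|w-v\|\le1$. Two stationary points then satisfy $\alpha\|w-w'\|\le\Lambda\|w-w'\|$, so they coincide.

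Write $\Delta_n=v_{n+1}-v_n$, $g_n=g_{v_n}$ and $J_n=J(v_n)$. Stationarity reads $\alpha\Delta_n=-g_n-e_n$ with $\|e_n\|\le\Lambda\|\Delta_n\|$. Consequently

$$\Delta_n=-\frac{g_n+e_n}\alpha,\qquad\|e_n\|\le\frac{\|g_n\|}9.\tag{9}$$

From $J_{n+1}-J_n\le\langle g_n,\Delta_n\rangle+\frac\Lambda2\|\Delta_n\|^2$ we obtain

$$J_n-J_{n+1}\ge\Big(\alpha-\frac{3\Lambda}2\Big)\|\Delta_n\|^2\ge\frac34\|g_n\|\|\Delta_n\|\ge\frac2{3\alpha}\|g_n\|^2.\tag{10}$$

Hence $v_{n+1}\in\mathcal X$ and the construction continues. Since $J$ is bounded on $\mathcal X$, we get $g_n\to0$ and $\Delta_n\to0$.

By (5) and the identity $v=P^{-1}(g_v-\nu_v)$, any sequence of $\mathcal X$ whose gradients tend to zero is relatively compact. Its cluster points are stationary. A relatively compact sequence whose steps tend to zero has a connected cluster set. This proves (i). Note that $J$ equals $\lim J_n$ on $\Omega$.

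***Step 3. The gradient inequality.*** Let $v_*$ be of analytic type. We prove that, for some $\gamma\in[1/2,1)$,

$$|J(v)-J(v_*)|^\gamma\le C\|g_v\|\quad\text{for all $v$ near $v_*$ in }L^2.\tag{11}$$

We use Theorem 1 of Feehan and Maridakis (2020) in its Hilbert space form. *If $\mathcal L$ is real analytic near a critical point $y_*$ and its Hessian at $y_*$ is Fredholm of index zero, then $|\mathcal L(y)-\mathcal L(y_*)|^\gamma\le C\|\nabla\mathcal L(y)\|$ near $y_*$, for some $\gamma\in[1/2,1)$.*

*Smoothing.* For $v$ near $v_*$, set $v^\sharp=v-P^{-1}g_v=-P^{-1}\nu_v$. By (5), there is $M$ such that $v^\sharp$ and $v_*$ belong to

$$\mathcal K=\{v:\ v\text{ is $M$-Lipschitz on }[0,T],\ v(T)=0\}.$$

Moreover,

$$\|v^\sharp-v_*\|\le C\|v-v_*\|,\qquad\|g_{v^\sharp}\|\le C\|g_v\|,\qquad|J(v)-J(v^\sharp)|\le C\|g_v\|^2 .$$

As $2\gamma\ge1$, inequality (11) for $v^\sharp$ implies (11) for $v$. We may thus assume $v\in\mathcal K$. On this set the $L^2$ and uniform topologies agree.

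By Definition 5(b), a neighbourhood of $V_{v_*}(T)$ is the union of two intervals of the form $[k+\theta_-,k+\theta_+]$, each having $V_{v_*}(T)$ as an endpoint. Here $k\ge0$ is an integer, $0\le\theta_-<\theta_+\le1$, and $\hat u$ is analytic on $[\theta_-,\theta_+]$. We can treat the two intervals separately and take the larger exponent. Fix one, and let $\mathcal K'$ be the set of $v\in\mathcal K$ for which $V_v(T)$ lies in it.

*An analytic model.* For $\vartheta\in\mathbb R$, define

$$c_1=\sqrt{\theta_-},\quad c_2=\sqrt{\theta_+-\theta_-}\,\sin\vartheta,\quad c_3=\sqrt{\theta_+-\theta_-}\,\cos\vartheta,\quad c_4=\sqrt{1-\theta_+}.$$

Set $c_{j+4}=c_j$, $s_j=c_1^2+\dots+c_j^2$, $s_0=0$ and $\ell=4k+2$. Then

$$s_{j+4}=s_j+1,\qquad s_\ell=k+\theta_-+(\theta_+-\theta_-)\sin^2\vartheta .$$

The cells $[s_{j-1},s_j]$ divide the volume axis, and the delay shifts them by four places. Cells of length zero are allowed.

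Let $z=(\vartheta,\omega_1,\dots,\omega_\ell)$ belong to the Hilbert space $Z=\mathbb R\times L^2([0,1],\mathbb R^p)^\ell$. For $j=1,\dots,\ell$, solve on $\sigma\in[0,1]$

$$U_j'=c_j\omega_j,\qquad\tau_j'=\frac{c_j^2}{\phi(U_j)},\qquad X_j'=\frac{c_j^2\,f(\tau_j,X_j,U_j,U_{j-4})}{\phi(U_j)}.\tag{12}$$

The first cell starts from $(u_0(0),0,x_0)$, and each later cell starts from the final values of the preceding one. For $j\le4$, put $U_{j-4}(\sigma)=\hat u(s_{j-1}+c_j^2\sigma)$. Outside $[0,T]$ we use the extensions of Definition 5(a). For $\mu\in\mathbb R$, define

$$\mathcal L(z,\mu)=\sum_{j=1}^\ell\int_0^1\Big(\frac{c_j^2L(\tau_j,X_j,U_j)}{\phi(U_j)}+\frac{\phi(U_j)}2\,\omega_j^TP\omega_j\Big)d\sigma-\mu\big(\tau_\ell(1)-T\big).$$

To $v\in\mathcal K'$ we associate a point $z(v)$ and a number $\mu(v)$. Choose $\vartheta\in[0,\pi/2]$ with $s_\ell=V_v(T)$, and set

$$\tau_j(\sigma)=V_v^{-1}(s_{j-1}+c_j^2\sigma),\qquad\omega_j=c_j\,\frac v{\phi(u)}\circ\tau_j,\qquad\mu(v)=L(T,x(T),u(T)).$$

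Then (12) holds with $U_j=u\circ\tau_j$ and $X_j=x\circ\tau_j$, and $\tau_\ell(1)=T$. A change of variables gives

$$\mathcal L(z(v),\mu(v))=J(v).\tag{13}$$

The map $v\mapsto(z(v),\mu(v))$ is continuous on $\mathcal K'$. Let $y_*$ be its value at $v_*$.

We claim that $\mathcal L$ is analytic near $y_*$, with a Hessian that is Fredholm of index zero. The linear map $Az=(\vartheta,(\int_0^\cdot\omega_j)_j)$ is compact from $Z$ into $\mathbb R\times(C^0)^\ell$. The history terms in (12) do not depend on $\vartheta$ for $j=1,4$. For $j=2,3$ they only involve $\hat u$ on $[\theta_-,\theta_+]$, so they are analytic in $\vartheta$ with values in $C^0$. Superposition by an analytic function is analytic on $C^0$. Hence $U_j$ and $\tau_j$ are analytic functions of $Az$. So is $X_j$, by the analytic implicit function theorem applied to its Volterra equation. This proves analyticity.

In the Hessian of $\mathcal L$, one term is the multiplication of each $\omega_j$-component by $\phi(U_j)P$. It is invertible on these components, even when $c_j=0$. In every other term, at least one argument enters only through $A$ or through the scalar $\mu$, so these terms are compact. The claim follows.

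*Comparison of the gradients.* We now show that, for $v\in\mathcal K'$ near $v_*$,

$$\|\nabla\mathcal L(z(v),\mu(v))\|\le C\|g_v\|.\tag{14}$$

The derivative in $\mu$ vanishes. Fix a unit vector $\zeta\in Z$, and mark with a superscript $\varepsilon$ the objects attached to $z^\varepsilon=z(v)+\varepsilon\zeta$. Let $T^\varepsilon=\tau_\ell^\varepsilon(1)$, so that $|T^\varepsilon-T|\le C|\varepsilon|$.

The ranges of the $\tau_j^\varepsilon$ with $c_j^\varepsilon\ne0$ tile $[0,T^\varepsilon]$. Define a control on this interval by

$$v^\varepsilon\circ\tau_j^\varepsilon=\phi(U_j^\varepsilon)\,\omega_j^\varepsilon/c_j^\varepsilon .$$

By (12), its input, volume, delayed input and state at time $\tau_j^\varepsilon(\sigma)$ are $U_j^\varepsilon$, $s_{j-1}^\varepsilon+(c_j^\varepsilon)^2\sigma$, $U_{j-4}^\varepsilon$ and $X_j^\varepsilon$. For small $\varepsilon$, a cell with $c_j^\varepsilon=0$ has $c_j=0$ and hence $\omega_j=0$, so it contributes $O(\varepsilon^2)$ to $\mathcal L$. The sum in $\mathcal L(z^\varepsilon,\mu)$ is therefore the cost of $v^\varepsilon$ over $[0,T^\varepsilon]$, up to $O(\varepsilon^2)$.

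Extend $v$ and $v^\varepsilon$ by zero to $[0,\infty)$. Since $v(T)=0$, the extension of $v$ is $M$-Lipschitz. On the range of $\tau_j^\varepsilon$,

$$\int|v^\varepsilon-v|^2dt=\int_0^1\frac{\big|\phi(U_j^\varepsilon)\omega_j^\varepsilon-c_j^\varepsilon\,v\circ\tau_j^\varepsilon\big|^2}{\phi(U_j^\varepsilon)}\,d\sigma .$$

No division by $c_j^\varepsilon$ remains. The expression between bars vanishes at $\varepsilon=0$. Its $L^2$ norm is at most $C|\varepsilon|$, because $v$ is bounded and $M$-Lipschitz while $c_j,U_j,\tau_j$ are locally Lipschitz in $z$. If $T^\varepsilon<T$, we also have $|v|\le C|\varepsilon|$ on $[T^\varepsilon,T]$. Hence

$$\|v^\varepsilon-v\|_{L^2(0,\infty)}\le C|\varepsilon|,\tag{15}$$

with $C$ independent of $v$ and $\zeta$.

Compare the costs of $v^\varepsilon$ over $[0,T^\varepsilon]$ and over $[0,T]$. Their quadratic parts differ by $O(\varepsilon^2)$, by (15) and because $v=0$ beyond $T$. The integrals of $L$ differ by $\mu(v)(T^\varepsilon-T)+o(\varepsilon)$, and the multiplier term cancels the leading part. Thus

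$$\mathcal L(z^\varepsilon,\mu(v))=J(v^\varepsilon|_{[0,T]})+o(\varepsilon)=J(v)+\langle g_v,v^\varepsilon-v\rangle+o(\varepsilon).$$

By (13) and (15), the derivative of $\mathcal L$ in the direction $\zeta$ is at most $C\|g_v\|$ in absolute value. This proves (14).

In particular, $y_*$ is a critical point of $\mathcal L$. The quoted theorem, together with (13) and (14), gives (11).

***Step 4. Proof of (ii).*** This step is the standard argument of Absil et al. (2005) and Attouch and Bolte (2009). Assume only that (11) holds at some $v_*\in\Omega$. Set $E_n=J_n-J(v_*)$, which decreases to zero. If some $E_n$ vanishes, the sequence is constant from that rank by (10). Otherwise, whenever $v_n$ lies in the ball where (11) holds, concavity and (10) give

$$E_n^{1-\gamma}-E_{n+1}^{1-\gamma}\ge(1-\gamma)E_n^{-\gamma}(E_n-E_{n+1})\ge\|\Delta_n\|/C .$$

Choose a rank at which $\|v_n-v_*\|+CE_n^{1-\gamma}$ is smaller than the radius of this ball. By induction, all later iterates remain in the ball. The steps are then summable, $v_n\to v_*$, and for large $n$

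$$\|v_n-v_*\|\le\sum_{i\ge n}\|\Delta_i\|\le CE_n^{1-\gamma}.$$

Moreover, (10) and (11) give $E_n-E_{n+1}\ge E_n^{2\gamma}/(C\alpha)$. If $\gamma=1/2$, the decay is geometric. If $\gamma>1/2$, the increments of $E_n^{1-2\gamma}$ are bounded below by a positive constant, so $E_n=O(n^{-1/(2\gamma-1)})$. We then take $\kappa=(1-\gamma)/(2\gamma-1)$. With Step 3, this proves (ii).

***Step 5. Proof of (iii).*** The length bound is an analogue of that of Kurdyka (1998) for finite-dimensional gradient flows. By Step 2, the stationary points in $\mathcal X$ form a compact set, and $\|g_v\|$ is bounded away from zero on $\mathcal X$ outside any neighbourhood of it. By (11), $J$ is locally constant on this set, so it takes there a finite set of values $\mathcal C$.

Let $D(y)=\operatorname{dist}(y,\mathcal C)$. A finite covering gives $\gamma\in(1/2,1)$ such that $D(J(v))^\gamma\le C\|g_v\|$ on all of $\mathcal X$. By (9), $J_n-J_{n+1}\le C\|g_n\|^2$. Since $g$ is bounded on $\mathcal X$, it follows that

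$$D(y)^\gamma\le C\|g_n\|\qquad\text{for all }y\in[J_{n+1},J_n].$$

Combining this with (10), we find

$$\|\Delta_n\|\le C\int_{J_{n+1}}^{J_n}D^{-\gamma}dy,$$

and, whenever $\|g_n\|\ge\varepsilon$,

$$1\le C\alpha\int_{J_{n+1}}^{J_n}\min(\varepsilon^{-2},D^{-2\gamma})\,dy .$$

Now sum over $n$. The function $D^{-\gamma}$ is integrable on $[\inf J,\bar J]$, and the integral of $\min(\varepsilon^{-2},D^{-2\gamma})$ over $\mathbb R$ is at most $C\varepsilon^{1/\gamma-2}$. This proves (iii) with $\eta=2-1/\gamma$.

***Step 6. Proof of (iv).*** Let $\Pi$ be the orthogonal projection onto $\ker H_{v_*}$. We claim that, for $v,w$ near $v_*$,

$$\|v-w\|\le C\big(\|g_v-g_w\|+\|\Pi(v-w)\|\big).\tag{16}$$

Otherwise there are $w_i\to v_*$, $\varepsilon_i\to0$ and unit vectors $h_i$ such that $\Pi h_i\to0$ and

$$Ph_i+(\nu_{w_i+\varepsilon_ih_i}-\nu_{w_i})/\varepsilon_i\to0 .$$

By (5), the quotient is bounded in $H^1$, so a subsequence of $(h_i)$ converges strongly to a unit vector $h$. The Lipschitz continuity and strict differentiability of $g$ give $H_{v_*}h=0$. This contradicts $\Pi h=0$.

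If the kernel is trivial, (16) gives $|J(v)-J(v_*)|\le C\|v-v_*\|^2\le C\|g_v\|^2$. Step 4 applies with $\gamma=1/2$.

Suppose that the kernel is a line and that $\Omega\ne\{v_*\}$. A compact connected metric space with more than one point contains arbitrarily small nontrivial connected subsets through each of its points. Take such a subset $\Gamma\subset\Omega$ through $v_*$, inside an open ball where (16) holds. By (16), $\Pi$ is injective on $\Gamma$, so $\Pi\Gamma$ is a nontrivial interval.

Choose $v^\circ\in\Gamma$ projecting to an interior point of this interval. For each $v$ near $v^\circ$ there is $w\in\Gamma$ with $\Pi w=\Pi v$. Since $g_w=0$ and $J(w)=J(v^\circ)$,

$$|J(v)-J(v^\circ)|\le C\|v-w\|^2\le C\|g_v\|^2 .$$

Step 4 then gives $\Omega=\{v^\circ\}$, a contradiction. Hence $\Omega=\{v_*\}$, and $v_n\to v_*$ by relative compactness.

***Step 7. Uniform convergence.*** The stationarity conditions give

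$$(P+\alpha)(v_{n+1}-v_*)=\alpha(v_n-v_*)-\big(N(v_{n+1},v_n)-\nu_{v_*}\big).$$

The matrix $\alpha(P+\alpha)^{-1}$ has norm $q_0<1$. By (5) and Step 2,

$$\|v_{n+1}-v_*\|_\infty\le q_0\|v_n-v_*\|_\infty+C\big(\|v_n-v_*\|+\|v_{n+1}-v_*\|\big).$$

When $v_1\in L^\infty$, this recursion transfers convergence, polynomial rates and geometric decay to the uniform norm. ∎

## 4. EXAMPLES

In all three examples, $T=1$, $P$ is the identity and $x_0=0$. We use the unit vector $e(t)=\sqrt3(1-t)$ of $L^2$. For a scalar input with $u(0)=0$, it satisfies $\langle e,v\rangle=\sqrt3\int_0^1u$.

**The cost need not be $C^4$.** Take $m=p=1$, $f=u_r$, $L=x$, $u_0=0$, and $\phi(u)=1+u$ near zero. Then

$$J(v)=\tfrac12\|v\|^2+\int_0^1(1-t)\,u(r(t))\,dt,$$

and $v=0$ is a stationary point of analytic type. Consider small constant controls $v\equiv\varepsilon$. For $\varepsilon\le0$ we have $r\le0$, so $J=\varepsilon^2/2$. For $\varepsilon>0$, the function $r$ is positive on a final interval of length $\varepsilon/2+O(\varepsilon^2)$, where its slope is $1+O(\varepsilon)$. Hence $J=\varepsilon^2/2+\varepsilon^4/48+O(\varepsilon^5)$. The cost is not $C^4$, so the theorem quoted in Step 3 cannot be applied directly to $J$.

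**There is no universal exponent in (ii).** Take $m=p=1$, $\phi=1$, $u_0=0$, $f=\sqrt3u$ and $L=\sqrt3u(2kx^{2k-1}-x)$ with an integer $k\ge2$. Cut $L$ off smoothly far from the origin. For small $v=\xi e+w$ with $w\perp e$, we have $J=\xi^{2k}+\frac12\|w\|^2$. Starting from $\xi_1e$ with $\xi_1>0$ small, the admissible sequence is $v_n=\xi_ne$, where

$$\xi_{n+1}+\frac{2k}\alpha\,\xi_{n+1}^{2k-1}=\xi_n .$$

Thus $\|v_n\|$ is of exact order $n^{-1/(2k-2)}$.

**The original assumptions do not imply convergence.** Flat functions with non-convergent gradient curves are classical, see Palis and de Melo (1982) and Absil et al. (2005). Here such a function is produced by the content of the pipe alone.

*Proposition 7.* There is a problem with $C^\infty$ data, satisfying all the hypotheses of Clerget et al. (2018), and an initialization $v_1$, such that for every large $\alpha$ the set $\Omega$ is a nontrivial segment. At every point of $\Omega$, Definition 5(a) holds and the Hessian has a kernel of dimension two. The history is analytic except at one instant.

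**Proof.** Define

$$\Psi(s,\xi)=\exp(-1/s)\big(s^6+(\xi-\sin(1/s))^2\big)\quad\text{for }s>0,$$

and $\Psi=0$ for $s\le0$. Write $\Psi(s,\xi)=F(s)^TQ(\xi)$ with $Q(\xi)=(1,\xi,\xi^2)^T$. The function $F$ is smooth, is analytic away from zero, and vanishes for $s\le0$.

Let $u=(u^a,u^b,u^c)\in\mathbb R\times\mathbb R\times\mathbb R^3$. On $[-2,0]$, take the history $u^a=u^b=0$ and $u^c(t)=F''((t+1)/2)$. The state is $(x^a,x^b,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^3$, and

$$\phi=\tfrac12+\sqrt3u^a,\quad\dot x^a=\sqrt3u^a,\quad\dot x^b=\sqrt3u^b,\quad\dot y=\phi\,u^c\circ r,\quad\dot z=\phi\,y,$$

$$L=\phi\,y^TQ(x^b)+\sqrt3u^bz^TQ'(x^b)-\sqrt3(x^au^a+x^bu^b).$$

Let $e^a,e^b$ be the function $e$ placed in the first and second input components. Decompose $v=se^a+\xi e^b+w$ orthogonally, and consider

$$\mathcal U=\{|s|<1/20,\ |\xi|<3,\ \|w\|<1/20\}.$$

On $\mathcal U$ we have $|u^a|\le1/10$, and the trajectories are bounded. Outside a neighbourhood of their values, modify the data so that $L$ and $f$ are smooth with compact support, and $\phi\in[1/4,3/4]$ is smooth with bounded derivatives. All the hypotheses of Clerget et al. (2018) then hold, and all level sets are bounded. Take $\bar J=1$ and $\alpha\ge\alpha_0$.

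For $v\in\mathcal U$, we have $V(t)=t/2+x^a(t)<1$ and $r=2(V-1)$. Thus $y=F'(V-\frac12)$ and $z=F(V-\frac12)$. The running cost $L$ is the time derivative of $z^TQ(x^b)-\frac12(x^a)^2-\frac12(x^b)^2$. Since $x^a(1)=s$ and $x^b(1)=\xi$,

$$J(v)=\Psi(s,\xi)+\tfrac12\|w\|^2\quad\text{on }\mathcal U.\tag{17}$$

For $s>0$, write $\Psi=G(s)(1+Y^2)$, with $G=s^6\exp(-1/s)$ and $Y=(\xi-\sin(1/s))/s^3$. Start from a small $s_1>0$, with $Y=0$ and $w=0$. We show by induction that all iterates satisfy

$$0<s\le s_1,\qquad|Y|\le1,\qquad\|w\|\le|\nabla\Psi(s,\xi)|.\tag{18}$$

Assume (18). Mark the next iterate by $+$, and let $\delta$ be the step in the $(s,\xi)$ plane. By (9), $\|e_n\|\le|\nabla\Psi|/6$. Hence

$$|\alpha\delta+\nabla\Psi|\le\tfrac16|\nabla\Psi|,\qquad\|w^+\|\le\Big(1-\frac5{6\alpha}\Big)|\nabla\Psi| .$$

Every derivative of $\Psi$ is $O(s^i)$ for all $i$, uniformly for $|\xi|\le3$. The same is therefore true of $\delta$, uniformly in $\alpha\ge1$.

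For $s_1$ small, it follows that $s/2\le s^+\le2s$, that $v^+\in\mathcal U$, and that $|\nabla^2\Psi|\le1/2$ along the step. Therefore

$$|\nabla\Psi^+|\ge\Big(1-\frac7{12\alpha}\Big)|\nabla\Psi|\ge\|w^+\| .$$

Also $G(s^+)\le J(v^+)\le J(v_1)=G(s_1)$, so $s^+\le s_1$.

Along the step, $|\nabla Y|=O(s^{-5})$ and $|\nabla^2Y|=O(s^{-7})$. In particular $|Y^+-Y|\le1/2$, which settles the case $|Y|\le1/2$. If $1/2\le|Y|\le1$, write

$$\nabla\Psi=2GY\nabla Y+G'(1+Y^2)(1,0)^T .$$

The first term has norm at least $Gs^{-3}$, and the second is $O(Gs^{-2})$. The angle between $-\delta$ and $Y\nabla Y$ is thus at most $\arcsin(1/6)+O(s)$. Consequently

$$\operatorname{sign}(Y)\,(Y^+-Y)\le-\tfrac12s^{-3}|\delta|+O(s^{-7}|\delta|^2)\le0 .$$

Hence $|Y^+|\le1$, and (18) is proved.

The function $\Psi$ has no critical point with $s>0$: the equation $\partial_\xi\Psi=0$ forces $Y=0$, and then $\partial_s\Psi=G'>0$. By Theorem 6(i), $s_n\to0$. By (18), $w_n\to0$ and $\xi_n-\sin(1/s_n)\to0$. The numbers $1/s_n$ tend to infinity with increments tending to zero. It follows that

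$$\Omega=\{\xi e^b:|\xi|\le1\}.$$

At these points, (17) shows that the kernel of the Hessian is spanned by $e^a$ and $e^b$. The functions $L,f,\phi$ are polynomial near the corresponding trajectories, and the history is analytic except at $t=-1$. ∎

In this example $V_v(T)=1/2$ on $\Omega$, and $\hat u$ fails to be analytic only at $1/2$, which is exactly the point singled out in Definition 5(b). That condition therefore cannot be dropped from (ii), and the bound on the kernel dimension in (iv) cannot be raised.

## 5. CONCLUSION

On a bounded level set and for a large proximal weight, the iterates of the unmodified algorithm converge strongly as soon as one cluster point is of analytic type or, for a $C^2$ model, has a Hessian of corank at most one. Proposition 7 shows that smoothness alone is not enough. The limit is a stationary point and need not be a global minimizer. The exponents $\kappa$ and $\eta$ depend on the problem and are not computed by the proof.

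Our argument uses a single volume clock. Whether the gradient inequality persists for several pipes with independent flow rates, or under state constraints, is not settled here.
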